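\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathrm{B}}

\begin{document}

\title{On the Breakpoints of the Error Probabilities of Synthetic Channels in Polar Codes over Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a binary erasure channel, the error probability of every synthetic channel of a polar code is a polynomial in the channel parameter. Jiao, Cheng, Tang and Xu gave explicit representations for several families of synthetic channels over a binary symmetric channel (BSC), and these also have polynomial error probabilities. This paper determines how far this property extends. Up to trailing zeros in the index, it holds exactly for their families and one further family. For most indices it fails by an exponential margin. For every $\delta>0$ there is $c>0$ such that, for any fixed compact range of crossover probabilities in $(0,1/2)$ and all large code lengths $N$, all but $\delta N$ synthetic channels have an error probability with at least $2^{cN}$ points of non-differentiability in every subinterval of length $2^{-N^{1/10}}$. The order of the exponent $cN$ is optimal. Hence $2^{\Omega(N)}$ different decision rules are needed for exact maximum likelihood decoding of such a channel throughout such a subinterval.
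\end{abstract}

{\noindent\small{\bf Keywords:} Polar code; BSC; synthetic channel; error probability; breakpoint; larger sieve}

\section{Introduction}

A polar code \cite{Arikan09} of length $N=2^k$ turns $N$ copies of a binary-input discrete memoryless channel (BIDMC) $W$ into $N$ synthetic channels $A_\alpha(W)$, indexed by the words $\alpha\in\{0,1\}^k$. Its construction and analysis rest on the reliabilities of these channels. When $W$ is a binary erasure channel (BEC), the error probability $P_\epsilon(A_\alpha(W))$ of maximum likelihood decoding (MLD) is one polynomial in the erasure probability, and one decision rule is optimal for all erasure probabilities.

For other channels the reliabilities are given by density evolution \cite{Tanaka09}. The output alphabets are exponentially large, so in practice they are quantized \cite{Vardy13}. Lower bounds on the cost of quantizing a general channel were proved in \cite{Tal17}. Exact descriptions have been studied as well. Lossless merging of outputs was used in \cite{Ye18}, and analytic expressions for the Bhattacharyya parameters were derived in \cite{Xu26}.

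The closest work to ours is that of Jiao, Cheng, Tang and Xu \cite{Jiao25} (see also \cite{Jiao25b}). They represent the synthetic channels as random switching channels (RSCs) of BSCs and bound the number of BSCs from above. For the BSC $\B(\varepsilon)$, Theorem~9 of \cite{Jiao25} gives explicit representations for the indices
\begin{equation}\label{list}
0^l,\quad 0^l1^{j+1},\quad 0^l10^i1^j,\quad 0^l10^i10^t,\quad 0^l10^i10^t1 .
\end{equation}
In these representations no crossover probability passes through $1/2$ as $\varepsilon$ runs over $(0,1/2)$. Thus, as for the BEC, the error probability is one polynomial. For a general index it is a piecewise polynomial, and the number of pieces measures how far the synthetic channel is from having such a description. We know of no published lower bound for this number.

In this paper we first show that, apart from appending zeros, the list (\ref{list}) can be extended by exactly one family with polynomial error probability, namely $0^l10^i1101$ (Theorem~\ref{class}). Our main result, Theorem~\ref{main}, concerns typical indices. For every $\delta>0$ there is $c>0$ with the following property. Fix a compact subinterval of $(0,1/2)$ and let $N$ be large. Then, for all but $\delta N$ indices, the error probability has at least $2^{cN}$ points of non-differentiability in each of its subintervals of length $2^{-N^{1/10}}$. No index has more than $N2^N$ such points, and $c$ must tend to $0$ with $\delta$. It follows that, in the worst case, exact MLD of these channels depends on $\Omega(N)$ binary digits of $\varepsilon$. These results concern exact descriptions and do not restrict approximate methods such as that of \cite{Vardy13}.

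The proof has two parts. The first shows that the likelihood ratios are given by exponentially many functions of $\varepsilon$. It counts factorizations of rational numbers, as in the product set estimates of Bourgain, Konyagin and Shparlinski \cite{BKS08}. The worst-case divisor bound loses too much to be iterated, so we control the typical number of prime factors with the idea of Gallagher's larger sieve \cite{Gallagher71}. Many functions need not have many different zeros. The second part therefore constructs a large family of log-likelihood ratios that all vanish in a prescribed short interval, and shows that their zeros cannot coincide too often.

The paper is organized as follows. Section~\ref{sec2} describes the synthetic channels by rational functions and classifies the indices without breakpoints. Section~\ref{sec3} bounds the number of these functions from below. Section~\ref{sec4} proves the main result, and Section~\ref{sec5} concludes.

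\section{Synthetic Channels over BSCs}\label{sec2}

We use the notation of \cite{Jiao25}. For a BIDMC $W$ with uniform input,
\[
P_\epsilon(W)=\frac12\sum_y\min\{W(y|0),W(y|1)\}.
\]
The RSC $\sum_jq_jW_j$ uses $W_j$ with probability $q_j$ and reveals $j$ to the receiver, so its error probability is $\sum_jq_jP_\epsilon(W_j)$. We write $W\cong W'$ if the likelihood ratio profiles agree, and $\phi(W)$ for the least number of BSCs in an RSC equivalent to a symmetric channel $W$.

Suppose that $u_0+u_1$ is sent over $W_0$ and $u_1$ over $W_1$, with outputs $y_0,y_1$. The Arikan transformations are the channels $A_0(W_0,W_1):u_0\mapsto(y_0,y_1)$ and $A_1(W_0,W_1):u_1\mapsto(y_0,y_1,u_0)$. Put $A_\emptyset(W)=W$ and $A_{\alpha a}(W)=A_a(A_\alpha(W),A_\alpha(W))$.

\subsection{Arikan Transformations as Operations on Functions}

Put $x=1-2\varepsilon\in(0,1)$. For $f,g\in(-1,1)$, let $\langle f\rangle=\B((1-f)/2)$ and
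\[
f\circ_0g=fg,\qquad f\circ_1g=\frac{f+g}{1+fg},\qquad
\hat f=\frac{1-f}{1+f},\qquad \Lambda f=\operatorname{artanh}f .
\]
The involution $f\mapsto\hat f$ exchanges the two operations, and $\Lambda(f\circ_1g)=\Lambda f+\Lambda g$. By \cite[Theorem~5 and Lemma~4]{Jiao25}, both Arikan transformations are bilinear with respect to random switching, and
\begin{equation}\label{rules}
\begin{aligned}
A_0(\langle f\rangle,\langle g\rangle)&\cong\langle fg\rangle,\\
A_1(\langle f\rangle,\langle g\rangle)&\cong
\tfrac{1+fg}{2}\langle f\circ_1g\rangle+\tfrac{1-fg}{2}\langle f\circ_1(-g)\rangle .
\end{aligned}
\end{equation}
Define sets of rational functions of $x$ by
\[
S_\emptyset=\{x,-x\},\qquad S_{\alpha a}=\{f\circ_ag:f,g\in S_\alpha\}.
\]
The following facts are immediate by induction.
\begin{itemize}
\item $S_\alpha=-S_\alpha$, and $|\Lambda f|\le 2^k\Lambda x$ for $f\in S_\alpha$, $\alpha\in\{0,1\}^k$.
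\item $S_\alpha$ contains the function $d_\alpha$ defined by $d_\emptyset=x$ and $d_{\alpha a}=d_\alpha\circ_ad_\alpha$. It is a bijection of $(0,1)$ with positive derivative.
\item If $\alpha$ contains a $1$, then $0\in S_\alpha$, and hence $S_\alpha\subset S_{\alpha1}$.
\end{itemize}

\begin{lemma}\label{rep}
Let $\alpha\in\{0,1\}^k$ and $N=2^k$. There are $2^N$ pairs $(U_j,V_j)$ of nonzero polynomials, each a nonnegative combination of the products $(1+x)^i(1-x)^{N-i}$, such that the functions $f_j=(U_j-V_j)/(U_j+V_j)$ run through $S_\alpha$ and
\[
A_\alpha(\B(\varepsilon))\cong\sum_j(U_j+V_j)\langle f_j\rangle .
\]
In particular,
\begin{equation}\label{Pe}
P_\epsilon(A_\alpha(\B(\varepsilon)))=\frac12-\frac12\sum_j|U_j(x)-V_j(x)| .
\end{equation}
\end{lemma}
\begin{proof}
Start with $((1+x)/4,(1-x)/4)$ and the reversed pair. From every two pairs $(U,V)$, $(\tilde U,\tilde V)$, form $(U\tilde U+V\tilde V,U\tilde V+V\tilde U)$ at a letter $0$, and $(2U\tilde U,2V\tilde V)$ at a letter $1$. The list stays invariant under reversal of the pairs. Hence the two terms in the second line of (\ref{rules}) contribute equally when summed over the list, and the representation follows by induction. Formula (\ref{Pe}) follows from $P_\epsilon(\langle f\rangle)=(1-|f|)/2$.
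\end{proof}

\subsection{Breakpoints and Corners}

A point $\xi\in(0,1)$ is called a \emph{breakpoint} of $\alpha$ if the function (\ref{Pe}) of $x$ is not analytic at $\xi$, and a \emph{corner} if it is not differentiable there. Thus the error probability is a polynomial if and only if there is no breakpoint.

\begin{lemma}\label{break}
A point $\xi$ is a breakpoint of $\alpha$ if and only if some $f\in S_\alpha$ changes sign at $\xi$. It is a corner if and only if some $f\in S_\alpha$ has a simple zero at $\xi$. Breakpoints and corners persist when letters are appended to $\alpha$, and appending $0$ creates no breakpoint. The number of breakpoints is at most $N|S_\alpha|\le N2^N$.
\end{lemma}
\begin{proof}
Consider the two polynomials that represent $\sum_j|U_j-V_j|$ just to the right and just to the left of $\xi$. Their difference is $2\sum\pm(U_j-V_j)$, where the sum is over those $j$ for which $f_j$ changes sign at $\xi$, and every term is positive just to the right of $\xi$. So the difference is nonzero exactly when the sum is nonempty. Its derivative at $\xi$ is $2\sum|(U_j-V_j)'(\xi)|$. This proves both criteria.

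The functions $fd_\alpha\in S_{\alpha0}$ and $f\circ_1f\in S_{\alpha1}$ have the same zeros in $(0,1)$ as $f$, with the same multiplicities. A product changes sign only where a factor does. Finally, a nonzero $f\in S_\alpha$ has at most $N$ zeros.
\end{proof}

Notice that, if $\alpha$ contains a $1$, then $\phi(A_\alpha(\B(\varepsilon)))=(|S_\alpha|+1)/2$ for all but finitely many $\varepsilon$. At a breakpoint some sub-channel merges with $\B(1/2)$, and $\phi$ is smaller. Hence the most compact RSC representation changes at every breakpoint.

\subsection{Indices without Breakpoints}

\begin{theorem}\label{class}
$P_\epsilon(A_\alpha(\B(\varepsilon)))$ is a polynomial in $\varepsilon$ on $(0,1/2)$ if and only if $\alpha$ is the empty word or one of
\[
0^l10^i1^j,\qquad 0^l10^i10^t1,\qquad 0^l10^i1101\qquad(l,i,j,t\ge0),
\]
followed by any number of zeros.
\end{theorem}
\begin{proof}
The case $\alpha=0^l$ is clear. Put $L=\Lambda d_{0^l10^i}$, which runs over $(0,\infty)$, and $T_m=\tanh(mL)$. Then $S_{0^l10^i1^j}=\{T_m:|m|\le2^j\}$, and none of these functions changes sign. By Lemma~\ref{break}, it remains to consider $\alpha=\gamma1\beta$ with $\gamma=0^l10^i1^j0^t$ and $j,t\ge1$. Put $b=2^t$, so that $S_\gamma$ consists of all products of $b$ of the functions $T_m$, $|m|\le 2^j$.

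Say that two functions \emph{cross} if their difference takes both signs. Since $f\circ_1(-g)$ has the sign of $f-g$, a word $\sigma1$ has a breakpoint if and only if two members of $S_\sigma$ cross. We use $T_m\sim mL$ as $L\to0$ and $1-T_m\sim2e^{-2mL}$ as $L\to\infty$, for $m\geq1$.

If $j\ge3$, then $T_1T_8$ and $T_2^2$ cross. If $j=2$ and $t\ge2$, then $T_1T_4^3$ and $T_2^4$ cross. After multiplication by a common power of $T_1$ these pairs lie in $S_\gamma$, so $\alpha$ has a breakpoint.

If $j=1$, the positive members of $S_\gamma$ are $g_m=T_1^{b-m}T_2^m$, $0\le m\le b$, and they increase with $m$. If $(j,t)=(2,1)$, they are
\[
T_1^2<T_1T_2<T_1T_3<T_1T_4<T_2^2<T_2T_3<T_2T_4<T_3^2<T_3T_4<T_4^2 .
\]
Here $T_1T_4<T_2^2$ because $T_{2m}/T_m=2/(1+T_m^2)$, and $T_2T_4<T_3^2$ because $\ln\tanh$ is strictly concave. In these two cases $\alpha$ therefore has no breakpoint if $\beta$ contains no $1$.

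Suppose finally that $\beta$ begins with $0^d1$. In both cases $S_\gamma$ contains all the $g_m$. If $d=0$, then $\tanh(\Lambda g_b-3\Lambda g_0)\in S_{\gamma11}$. Its argument is asymptotic to $(2^b-3)L^b>0$ as $L\to0$, and equals $-L+O(1)$ as $L\to\infty$, so it changes sign. If $d\ge1$, note that $g_0$, $g_1$ and $h=g_1\circ_1(-g_0)$ lie in $S_{\gamma1}$. The ratio $hg_1/g_0^2$ tends to $2$ as $L\to0$ and to $1/(2b-1)$ as $L\to\infty$. Multiplying $hg_1$ and $g_0^2$ by $g_0^{2^d-2}$ gives two members of $S_{\gamma10^d}$ that cross.
\end{proof}

Notice that the shortest index with a breakpoint is $11011$. For this index, the equation $\Lambda g_2=3\Lambda g_0$ reads $2y^2-1=y^3$ with $y=\cosh2L$. It gives $y=(1+\sqrt5)/2$, that is, $\varepsilon\approx0.370$.

\section{Arikan Transformations of Rational Numbers}\label{sec3}

In this section we show that $S_\alpha$ is exponentially large for most $\alpha$, by studying the limits of its members as $x\to1$.

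\subsection{Reduction Modulo Primes}

The rational numbers in $(0,1)$ are closed under $\circ_0$ and $\circ_1$. For such a number $f=u/v$ in lowest terms, put $\|f\|=u+v$, $f^{(0)}=f$ and $f^{(1)}=\hat f$. For $a\in\{0,1\}$ we have
\[
\|f\circ_ag\|\le\|f\|\,\|g\|,\qquad (f\circ_ag)^{(a)}=f^{(a)}g^{(a)} .
\]
In this section $p$ denotes an odd prime, and $f$ is reduced modulo $p$ to a point of $\mathbb F_p\cup\{\infty\}$. We say that $f$ has \emph{type} $0$ at $p$ if this point is $0$ or $\infty$, that it has \emph{type} $1$ if this point is $\pm1$, and that it is \emph{ordinary} otherwise. Thus $f$ has type $a$ exactly when $p$ divides the numerator or the denominator of $f^{(a)}$. The primes at which $f$ is not ordinary divide $uv(v^2-u^2)$, and the primes at which $f\equiv g$ divide the cross difference of the two fractions. Hence
\begin{equation}\label{height}
\sum_{p:\,f\text{ not ordinary}}\ln p\le4\ln\|f\|,\qquad
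\sum_{p:\,f\equiv g}\ln p\le\ln(\|f\|\,\|g\|)\quad(f\ne g).
\end{equation}

For a finitely supported distribution $\mu_l$ on these numbers, let $\pi_l^a(p)$ be the probability of type $a$, and let $\pi_l(p)=\pi_l^0(p)+\pi_l^1(p)$. Let $\rho_l(p)$ be the probability that two independent samples are ordinary and congruent modulo $p$. A \emph{run} in a word is a block of equal consecutive letters.

\begin{lemma}\label{prop}
Let $a_0\cdots a_{i-1}$ be a word whose runs have length at most $R$. For $l<i$, suppose that $\mu_{l+1}$ is the law of $f\circ_{a_l}g$, where $(f,g)$ has the law $\mu_l\times\mu_l$ conditioned on an event of probability $1/\theta_l$. If $\prod_{l<i}\theta_l\le2$, then for all $p$ and $j\le i$,
\[
\pi_i(p)\le2^{19}(i+1)4^R\big(\pi_j(p)+\rho_j(p)\big).
\]
\end{lemma}
\begin{proof}
We omit $p$. With $a=a_l$, we claim that
\begin{gather}
\pi^a_{l+1}\le2\theta_l\pi_l^a,\qquad
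\pi^{1-a}_{l+1}\le\theta_l(2\rho_l+\pi_l^2),\label{rec1}\\
\sqrt{\rho_{l+1}}\le\theta_l\big((1+\pi_l)\sqrt{\rho_l}+\pi_l^2\big).\label{rec2}
\end{gather}
The map $f\mapsto\hat f$ exchanges the types and permutes the ordinary residues, so we may assume $a=0$. Conditioning multiplies probabilities by at most $\theta_l$, so it suffices to treat independent $f,g$.

The product $fg$ has type $0$ only if a factor does. It has type $1$ only if both factors are ordinary or neither is. The first case contributes at most $2\rho_l$ by the Cauchy--Schwarz inequality, and the second at most $\pi_l^2$. This gives (\ref{rec1}). Next, let $\nu$ and $\nu_1$ be the ordinary part and the type $1$ part of the law of $f$ modulo $p$. The ordinary part of the law of $fg$ is bounded pointwise by $\nu*\nu+2\nu*\nu_1+\nu_2$, where $*$ is convolution on $\mathbb F_p^\times$ and $\nu_2$ has mass at most $\pi_l^2$. The $\ell^2$ norms of the three terms are at most $(1-\pi_l)\sqrt{\rho_l}$, $2\pi_l\sqrt{\rho_l}$ and $\pi_l^2$. This gives (\ref{rec2}).

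Put $\sigma=\pi_j+\rho_j$ and $M=2^{R+9}$. If $2(i+1)M^2\sigma\ge1$, the lemma is trivial. Otherwise we prove $\pi_l\le M\sigma$ for $j\le l\le i$ by induction. Assume this up to some $l<i$. Then $\sum_{m=j}^l\pi_m\le1/2$ and $\sum_{m=j}^l\pi_m^2\le\sigma/2$. For $j\le m\le l$, (\ref{rec2}) gives $\sqrt{\rho_m}\le4(\sqrt\sigma+\sigma/2)\le6\sqrt\sigma$, and then (\ref{rec1}) gives $\pi_{m+1}^{1-a_m}\le145\sigma$.

Let $m\ge j$ be least with $a_m=\cdots=a_l$. Either $m=j$ or $a_{m-1}\ne a_l$, so $\pi_m^{a_l}\le145\sigma$. The first inequality in (\ref{rec1}) now gives $\pi_{l+1}^{a_l}\le2^{R+1}\cdot145\sigma$. Therefore $\pi_{l+1}\le145(1+2^{R+1})\sigma\le M\sigma$.
\end{proof}

\subsection{Number of Functions in $S_\alpha$}

\begin{lemma}\label{grow}
Let $Q$ be an integer larger than some absolute constant, and put $\lambda_i=2^i\ln Q$. Let $a_0a_1\cdots$ be an infinite word such that, for every $i$, the runs of $a_0\cdots a_{i-1}$ have length at most $\frac1{20}\log_2\lambda_i$. Define
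\[
X_0=\{1/m:2\le m\le Q-1\},\qquad X_{i+1}=\{f\circ_{a_i}g:f,g\in X_i\}.
\]
Then $|X_i|\ge e^{\lambda_i/2}$ for all $i$.
\end{lemma}
\begin{proof}
All implied constants in this proof are absolute. Note that $\ln\|f\|\le\lambda_i$ on $X_i$. Let $\mu_0$ be uniform on $X_0$. We construct distributions $\mu_l$ on $X_l$ as in Lemma~\ref{prop}, with largest atom $e^{-h_l}$, such that
\begin{equation}\label{inv}
\theta_l\le1+\lambda_l^{-1/10},\qquad h_{l+1}\ge2h_l-\lambda_l^{4/5}.
\end{equation}
Suppose that (\ref{inv}) holds for $l<i$. Since $Q$ is large, $\prod_{l<i}\theta_l\le2$ and
\[
\frac{h_i}{\lambda_i}\ge\frac{\ln(Q-2)}{\ln Q}-\frac12\sum_{l\ge0}\lambda_l^{-1/5}\ge\frac12 .
\]
The same bound holds at all earlier indices. So it suffices to construct $\mu_{i+1}$. Write $\lambda=\lambda_i$, $a=a_i$ and $Y=e^{\sqrt\lambda/2}$.

First, we find $j\le i$ and numbers $b(p)\ge0$ with
\begin{equation}\label{sieve}
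\pi_j(p)+\rho_j(p)\le\frac{10}Y+b(p),\qquad \sum_pb(p)\ln p=O(\sqrt\lambda).
\end{equation}
If $\lambda_0\ge\sqrt\lambda$, take $j=0$. Each residue has probability at most $1/p+1/(Q-2)\le1/p+1/Y$. Hence we may take $b(p)=5/p$ for $p\le Y$ and $b(p)=0$ otherwise, by Mertens' estimate $\sum_{p\le Y}(\ln p)/p=O(\ln Y)$. If $\lambda_0<\sqrt\lambda$, choose $j$ with $\sqrt\lambda\le\lambda_j<2\sqrt\lambda$. Two independent samples $f,g$ of $\mu_j$ are equal with probability at most $e^{-h_j}\le1/Y$. Take $b(p)=\pi_j(p)+\Pr(f\ne g,\ f\equiv g\bmod p)$. Then (\ref{height}) gives $\sum_pb(p)\ln p\le6\lambda_j$, which proves (\ref{sieve}).

Since $i\le\log_2\lambda$, the factor in Lemma~\ref{prop} is at most $2^{19}(i+1)\lambda^{1/10}\le\lambda^{1/8}$. Thus
\[
\pi_i(p)\le\lambda^{1/8}\big(10/Y+b(p)\big).
\]
Let $\mathcal P(f)$ be the set of odd primes at which $f$ has type $a$. For independent samples $f,g$ of $\mu_i$, put
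\[
Z=|\mathcal P(f)|+|\mathcal P(g)|+\sum_{p\in\mathcal P(f)\cap\mathcal P(g)}\ln p .
\]
From (\ref{height}) and (\ref{sieve}) we get
\begin{gather*}
\mathbb E|\mathcal P(f)|\le\sum_{p\le Y}\pi_i(p)+\frac{4\lambda}{\ln Y}=O(\lambda^{5/8}),\\
\sum_p\pi_i(p)^2\ln p\le\lambda^{1/8}\Big(\frac{40\lambda}Y+\sum_pb(p)\ln p\Big)=O(\lambda^{5/8}).
\end{gather*}
So $\mathbb EZ=O(\lambda^{5/8})$. Let $\mu_{i+1}$ be the law of $f\circ_ag$ conditioned on $Z\le\lambda^{3/4}$. Markov's inequality gives $\theta_i=1+O(\lambda^{-1/8})$, and the first part of (\ref{inv}) follows.

Now fix $y$ and count the pairs with $f\circ_ag=y$ and $Z\le\lambda^{3/4}$. The set $\mathcal C=\mathcal P(f)\cap\mathcal P(g)$ is determined by the product of its members, which is at most $e^{\lambda^{3/4}}$. Since $y^{(a)}=f^{(a)}g^{(a)}$, we have $\mathcal P(f)\cup\mathcal P(g)=\mathcal P(y)\cup\mathcal C$, and this set has at most $\lambda^{3/4}$ members. The positive rational $f^{(a)}$ is determined by its exponents at these primes and at $2$, each of absolute value at most $2\lambda$. Finally, $f$ and $y$ determine $g$. The number of pairs is therefore at most
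\[
e^{\lambda^{3/4}}(4\lambda+1)^{\lambda^{3/4}+1}\le\tfrac12e^{\lambda^{4/5}} .
\]
Each pair has conditional probability at most $2e^{-2h_i}$. This gives the second part of (\ref{inv}).
\end{proof}

\begin{theorem}\label{many}
For every $\delta>0$ there is $c_1>0$ such that a uniformly random infinite binary word has the following property with probability at least $1-\delta$. For every $\ell$, its prefix $\gamma$ of length $\ell$ satisfies $|S_\gamma|\ge2^{c_12^\ell}$.
\end{theorem}
\begin{proof}
Choose $Q$ as in Lemma~\ref{grow}, so large that $\sum_i2\lambda_i^{-1/20}\le\delta/2$, and choose $b$ with $2^b\ge Q$. Let $\beta$ be any word and put $t=\hat d_\beta$, so that $t\to0$ as $x\to1$. The set $S_{\beta11}$ contains functions $f_1,f_2$ with $\hat f_1=t^2$ and $\hat f_2=t^4$. For $1\le m\le2^b$, the function $g_m=f_1^mf_2^{2^b-m}\in S_{\beta110^b}$ satisfies $\hat g_m\sim mt^2$. Hence
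\[
g_{m-1}\circ_1(-g_{m+1})\to1/m\quad\text{as }x\to1\qquad(2\le m\le Q-1).
\]
So every member of $X_0$ is the limit of a member of $S_{\beta110^b1}$. By continuity of the two operations, every member of $X_i$ is the limit of a member of $S_{\beta110^b1a_0\cdots a_{i-1}}$.

Choose $k_0$ such that the block $110^b1$ occurs within the first $k_0$ letters with probability at least $1-\delta/2$. The letters $a_0,a_1,\ldots$ after its first occurrence are independent and uniform. If they violate the hypothesis of Lemma~\ref{grow}, then for some $i$ a run longer than $\frac1{20}\log_2\lambda_i$ ends at $a_{i-1}$. This has probability at most $\sum_i2\lambda_i^{-1/20}\le\delta/2$. Outside the two exceptional events, Lemma~\ref{grow} gives $|S_\gamma|\ge2^{2^{\ell-k_0}}$ for $\ell\ge k_0$. For $\ell<k_0$ this follows from $|S_\gamma|\ge2$. Take $c_1=2^{-k_0}$.
\end{proof}

\section{Corners of the Synthetic Channels in Polar Codes}\label{sec4}

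Fix $\kappa\in(0,1/4)$ and an integer $k_1$, and put $K=[\kappa,1-\kappa]$. A word $\gamma$ of length $\ell$ is called \emph{balanced} if
\begin{itemize}
\item its first $k_1$ letters include at least two $1$'s;
\item it has at most $0.51\ell$ zeros, of which at least $0.24\ell$ are among its first $\lfloor\ell/2\rfloor$ letters;
\item the block $01$ occurs at least $0.12\ell$ times in the remaining letters.
\end{itemize}
In the next two subsections, $\ell$ is sufficiently large in terms of $\kappa$ and $k_1$, and implied constants depend only on $\kappa$ and $k_1$. Quantities written $\Theta(\cdot)$ are positive. We put
\[
n=2^\ell,\qquad \tau=2^{-n^{0.11}},\qquad \eta=2^{-n^{0.52}},\qquad r=\frac{\kappa}{10n}.
\]

\subsection{Log-Likelihood Ratios on Short Intervals}

\begin{lemma}\label{hol}
Let $U\ne0$ be a nonnegative combination of products of at most $n$ factors from $\{x,1+x,1-x\}$, and let $x_0\in K$. Then $\ln(U(z)/U(x_0))$ is holomorphic and bounded by $1$ in absolute value for $|z-x_0|\le r$. In particular, $(\ln U)'=O(n)$ and $(\ln U)''=O(n^2)$ on $K$.
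\end{lemma}
\begin{proof}
On this disc, each factor divided by its value at $x_0$ is within $1/(10n)$ of $1$. The corresponding ratio for each product is within $e^{1/10}-1<1/2$ of $1$, and $U(z)/U(x_0)$ is a convex combination of such ratios. The derivative bounds are Cauchy's estimates.
\end{proof}

The next lemma provides a log-likelihood ratio that passes through zero in a prescribed interval. The idea is that $\circ_1$ is almost addition on very small numbers, so that integer multiples can be built from sums and products.

\begin{lemma}\label{sweep}
Let $\gamma$ be balanced, and let $[x_0,x_1]\subset K$ have length $\tau/(4n)$. There are $g,u\in S_\gamma$ such that $w=\Lambda g-\Lambda u$ satisfies
\[
w(x_0)\le-\eta,\qquad w(x_1)\ge\eta,\qquad w'\ge\eta\ \text{ on }[x_0,x_1].
\]
\end{lemma}
\begin{proof}
Let $0^l10^i1$ be the prefix of $\gamma$ ending at its second $1$. Put $v=d_{0^l10^i}$ and $y=(1+v^2)/2\in(1/2,1)$. There are only finitely many possibilities for $v$, so $v$, $1-v$ and $y'$ are $\Theta(1)$ on $K$.

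We read $\gamma$ letter by letter and carry along some functions belonging to the set of the current prefix. After the second $1$ these are $0$, $s=v$ and $v\circ_1v=s/y$. Unless stated otherwise, at a letter $0$ we multiply every carried function, including $s$, by $s$. At a letter $1$ we keep every function, using $f\circ_10=f$. By balance, throughout the second half of $\gamma$ we have
\begin{equation}\label{ssize}
2^{-O(n^{0.51})}\le s\le\zeta:=2^{-n^{0.23}}\quad\text{on }K.
\end{equation}

In the second half we also carry an integer $M$, a number $\omega$, and functions $g,u_0,\ldots,u_M$ such that, on $K$,
\begin{equation}\label{approx}
(1-\omega)Ms\le g\le Ms,\qquad (1-\omega)\frac{ms}y\le u_m\le\frac{ms}y .
\end{equation}
Initially $M=1$, $\omega=0$, $g=s$, $u_0=0$ and $u_1=s/y$. The steps above preserve (\ref{approx}). At each of the first $q=\lfloor0.12\ell\rfloor$ occurrences of $01$ in the second half, we instead make the simultaneous replacements
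\[
g\leftarrow(g\,g)\circ_1(g\,s),\quad
u_{aM+b}\leftarrow(u_a\,g)\circ_1(u_b\,s),\quad
s\leftarrow s^2,\quad M\leftarrow M^2+M .
\]
Here one representation $aM+b$ with $0\le a,b\le M$ is chosen for each integer in $[0,M^2+M]$. The final $M$ satisfies $2^{2^{q-1}}\le M<2^{2^q}$, so
\[
2^{n^{0.12}/4}\le M\le2^{n^{0.12}} .
\]
All arguments of $\circ_1$ in the replacements lie in $[0,2M^2\zeta^2]\subset[0,\zeta]$. For such arguments, $(1-\zeta)(f_1+f_2)\le f_1\circ_1f_2\le f_1+f_2$. Hence each replacement preserves (\ref{approx}) with $\omega\leftarrow2\omega+\zeta$. At the end, $\omega\le n\zeta\le1/M$.

Let $x_*$ be the midpoint of $[x_0,x_1]$, let $m$ be an integer nearest to $My(x_*)$, and put $u=u_m$. By (\ref{approx}),
\[
\psi(x):=\ln\frac{g(x)}{u(x)}=\ln\frac{y(x)}{y(x_*)}+O(1/M).
\]
Since $1/M=o(\tau/n)$, both $-\psi(x_0)$ and $\psi(x_1)$ are $\Theta(\tau/n)$, and $\psi=O(\tau/n)$ on $[x_0,x_1]$. By the mean value theorem, $\psi'=\Theta(1)$ at some point of the interval. The functions $g,u$ were built from $x$ and $0$ by the two operations, so they are quotients of polynomials of degree at most $n$ with nonnegative coefficients. Lemma~\ref{hol} gives $(\ln u)'=O(n)$ and $\psi''=O(n^2)$. Therefore $\psi'=\Theta(1)$ on the whole interval.

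Put $G(t)=\operatorname{artanh}e^t$. Both $G'(t)$ and $G''(t)$ are $\Theta(e^t)$ for $e^t\le1/2$. Since $w=G(\ln g)-G(\ln u)$, we get $w=\Theta(g)\psi$ and
\[
w'=G'(\ln g)\psi'+\big(G'(\ln g)-G'(\ln u)\big)(\ln u)'=\Theta(g)+O(g\tau)=\Theta(g).
\]
By (\ref{ssize}) and (\ref{approx}), $\eta=o(g\tau/n)$ uniformly on $K$. The three inequalities follow.
\end{proof}

\begin{lemma}\label{cluster}
Let $\gamma\in\{0,1\}^\ell$, and let $J\subset K$ be a closed interval of length $\tau$. There is $\mathcal F\subset S_\gamma$ with $|\mathcal F|\ge2^{-n^{0.95}}|S_\gamma|$ such that, for all $f_1,f_2\in\mathcal F$, both $\Lambda f_1-\Lambda f_2$ and its derivative are smaller than $\eta$ in absolute value on $J$.
\end{lemma}
\begin{proof}
Fix $x_0\in J$. By Lemmas~\ref{rep} and \ref{hol}, every $f\in S_\gamma$ has an expansion
\[
\Lambda f=\frac12\ln\frac UV=\sum_{j\ge0}c_j\Big(\frac{x-x_0}r\Big)^j
\]
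with real coefficients, where $c_0=O(n)$ and $|c_j|\le1$ for $j\ge1$. Put $d=\lceil n^{0.42}\rceil$, and classify the functions by the integers $\lfloor c_j/\eta^2\rfloor$, $0\le j\le d$. There are $2^{O(n^{0.94})}$ classes. Let $\mathcal F$ be a largest one.

For $f_1,f_2\in\mathcal F$ and complex $z$ with $|z-x_0|\le2\tau$, the two series differ by at most $2\eta^2+4(2\tau/r)^{d}$. This is at most $3\eta^2$, because $(2\tau/r)^d\le2^{-n^{0.53}/2}$. By Cauchy's estimate, their derivatives differ on $J$ by at most $3\eta^2/\tau<\eta$.
\end{proof}

\subsection{From Distinct Functions to Distinct Corners}

\begin{theorem}\label{transfer}
Let $\gamma$ be a balanced word of sufficiently large length $\ell$. The interior of every closed interval $J\subset K$ of length $\tau$ contains at least $2^{-n^{0.95}-1}|S_\gamma|$ corners of $\gamma11$.
\end{theorem}
\begin{proof}
Take $\mathcal F$ from Lemma~\ref{cluster}, and let $f_1,f_2$ be independent and uniform in $\mathcal F$. For $\xi\in J$, put
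\[
D(\xi)=\Pr\big(f_1\ne f_2\text{ and }f_1(\xi)=f_2(\xi)\big).
\]
By Lemma~\ref{rep}, two distinct members of $S_\gamma$ agree at no more than $2n$ points. Hence $\sum_\xi D(\xi)\le2n$. Cut $J$ into $4n$ equal parts. The interior $(x_0,x_1)$ of one of them satisfies
\begin{equation}\label{quiet}
\sum_{\xi\in(x_0,x_1)}D(\xi)\le\frac12 .
\end{equation}
Take $g,u,w$ from Lemma~\ref{sweep} for this part, and consider
\[
F=\big(f_1\circ_1(-f_2)\big)\circ_1\big(g\circ_1(-u)\big)\in S_{\gamma11}.
\]
For every choice of $f_1,f_2$, the function $\Lambda F=\Lambda f_1-\Lambda f_2+w$ is negative at $x_0$, is positive at $x_1$, and has positive derivative in between. So $F$ has a simple zero in $(x_0,x_1)$. By Lemma~\ref{break}, this zero belongs to the set $\Xi$ of corners of $\gamma11$ in $(x_0,x_1)$.

For fixed $\xi$, let $\nu$ be the law of $\Lambda f_1(\xi)$. The Cauchy--Schwarz inequality gives
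\[
\Pr(F(\xi)=0)=\sum_t\nu(t)\,\nu(t+w(\xi))\le\sum_t\nu(t)^2=\frac1{|\mathcal F|}+D(\xi).
\]
Summing over $\Xi$ and using (\ref{quiet}), we obtain $1\le|\Xi|/|\mathcal F|+1/2$. Thus $|\Xi|\ge|\mathcal F|/2$.
\end{proof}

Notice that $\gamma11$ has at most $4n|S_\gamma|^4$ breakpoints in all of $(0,1)$. So, when $S_\gamma$ is exponentially large in $n$, the exponent in Theorem~\ref{transfer} is correct up to a factor $4+o(1)$.

\subsection{Number of Corners and of Decision Rules}

\begin{theorem}\label{main}
For every $\delta>0$ there is $c>0$ such that the following holds for every $\kappa\in(0,1/4)$ and all $N=2^k$ sufficiently large in terms of $\delta$ and $\kappa$. For at least $(1-\delta)N$ indices $\alpha\in\{0,1\}^k$, the function
\[
\varepsilon\mapsto P_\epsilon(A_\alpha(\B(\varepsilon)))
\]
has at least $2^{cN}$ points of non-differentiability in the interior of every interval $J\subset[\kappa,1/2-\kappa]$ of length at least $2^{-N^{1/10}}$.
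\end{theorem}
\begin{proof}
Take $c_1$ from Theorem~\ref{many} with $\delta/4$ in place of $\delta$. Choose $k_1$ such that a random word of length $k_1$ contains the block $11$ with probability at least $1-\delta/4$. For uniform $\alpha\in\{0,1\}^k$ and large $k$, each of the following events has probability at least $1-\delta/4$.
\begin{enumerate}
\item The first $k_1$ letters contain $11$.
\item The last $k_1$ letters contain $11$.
\item All prefixes satisfy the bound of Theorem~\ref{many}.
\item All prefixes of length $\ell\ge k-k_1$ satisfy the last two conditions of balance.
\end{enumerate}
The fourth holds by the law of large numbers, since the three counts involved have means asymptotic to $\ell/2$, $\ell/4$ and $\ell/8$.

If all four events occur, then $\alpha$ has a prefix $\gamma11$ with $\gamma$ balanced, $n\ge2^{-k_1}N$ and $|S_\gamma|\ge2^{c_1n}$. For large $N$, the image of $J$ under $x=1-2\varepsilon$ contains a closed subinterval of $K$ of length $\tau$. By Theorem~\ref{transfer} and Lemma~\ref{break}, its interior contains at least $2^{c_1n-n^{0.95}-1}$ corners of $\alpha$. Take $c=2^{-k_1-1}c_1$.
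\end{proof}

By Lemma~\ref{break}, the exponent $cN$ cannot be replaced by one of larger order. Moreover, a fraction $2^{-j}$ of the indices end in $j$ zeros, and these have at most $N2^{N/2^j}$ breakpoints. Hence $c$ must tend to $0$ with $\delta$.

A \emph{decision rule} for $\alpha$ is a map to $\{0,1\}$ from the unmerged output alphabet of $A_\alpha(\B(\varepsilon))$. This alphabet does not depend on $\varepsilon$.

\begin{corollary}\label{rulescor}
Let $\alpha$ and $J$ be as in Theorem~\ref{main}. At least $2^{cN/2}/\sqrt N$ distinct polynomials occur as pieces of the error probability on $J$. Every set of decision rules that contains an MLD rule for each $\varepsilon\in J$ has at least this many members.
\end{corollary}
\begin{proof}
Suppose that $M$ distinct polynomials occur. They have degree at most $N$, and at every corner two of them agree. Hence $NM^2\ge2^{cN}$. The error probability of a fixed rule is a polynomial in $\varepsilon$. On each piece, some rule in the given set is optimal at infinitely many points, so its polynomial is the polynomial of that piece.
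\end{proof}

In particular, for large $N$, a rule selected from only the first $cN/3$ binary digits of $\varepsilon$ cannot be an MLD rule for all $\varepsilon\in J$. The corners also survive when the BSC is only one component of the underlying channel, as in a channel with both errors and erasures.

\begin{corollary}
Fix $q\in(0,1]$ and a symmetric BIDMC $W'$ with finite output alphabet. Theorem~\ref{main} remains true with $q\B(\varepsilon)+(1-q)W'$ in place of $\B(\varepsilon)$.
\end{corollary}
\begin{proof}
By bilinearity, the new error probability is $q^NP_\epsilon(A_\alpha(\B(\varepsilon)))$ plus a finite sum of minima of pairs of polynomials in $\varepsilon$. The first term is also such a sum. The derivative of a minimum of two polynomials can only jump downwards, so no corner is cancelled.
\end{proof}

\section{Conclusions}\label{sec5}

We studied how the error probabilities of the synthetic channels over a BSC depend on the crossover probability. Up to trailing zeros, they are polynomials exactly for the indices treated in \cite{Jiao25} and for the indices $0^l10^i1101$. For all but any fixed positive fraction of the indices, they have $2^{\Theta(N)}$ corners in every fixed subinterval of $(0,1/2)$ once $N$ is large. For these indices, exponentially many polynomials and decision rules are needed on such an interval, and the most compact RSC representation changes at exponentially many points.

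The constant $c$ given by our proof is very small, and we did not optimize the exponent $1/10$. Counting shows that Theorem~\ref{main} fails for intervals of length $2^{-2N}$. We do not know whether it holds for intervals of length $2^{-c'N}$ with a small constant $c'>0$.

\end{document}
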